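\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\def\wtd{\widetilde}
\def\what{\widehat}
\def\ol{\overline}
\def\ii{\mathrm{i}}
\def\eps{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\UI}{ui}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{Lidskii--Mirsky and $\sin\Theta$ Theorems for Indefinite Hermitian Pairs and Quadratic Eigenvalue Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Hermitian pairs $A-\lambda J$, where $J$ is a signature matrix with $\kappa$ negative entries. Under any Hermitian perturbation $E$ of $A$, the eigenvalues satisfy the Lidskii--Mirsky inequality in every unitarily invariant norm, with constant one, up to an additive term of order $h\|I_\kappa\|$. Here $h=(\omega^{2\kappa}\|E\|_2)^{1/(2\kappa+1)}$ and $\omega=\|A\|_2+\|E\|_2$. This term is optimal up to an absolute factor. It involves neither the dimension, nor the Jordan structure, nor a condition number of eigenvectors. Moreover, the real parts of the perturbed eigenvalues agree, up to an $\ell^1$ error of order $\kappa h$, with the eigenvalues of $S+E$, where the Hermitian matrix $S$ does not depend on $E$.

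For nonsingular $A$ and small $h$ we prove relative versions, in which $\omega$ is a scaled resolvent norm at $\kappa$ freely chosen points. For sufficiently small perturbations we also prove a $\sin\Theta$ theorem with the optimal power $2\kappa+1$ of the gap. The relative bounds apply to $(\lambda^2M+\lambda C+K)x=0$ with Hermitian coefficients and nonsingular $M$ and $K$, where $\kappa$ counts the negative eigenvalues of $M$ and the positive eigenvalues of $K$.
\end{abstract}

\section{Introduction}

We consider the quadratic eigenvalue problem (QEP)
\begin{equation}\label{eq:QEP}
Q(\lambda)x=(\lambda^2M+\lambda C+K)x=0,\qquad x\ne0,
\end{equation}
with Hermitian $M,C,K$ and nonsingular $M,K$. Such problems describe damped and gyroscopic vibrations; see the survey \cite{TM}. Linearization turns \eqref{eq:QEP} into a Hermitian pair $A-\lambda B$ with nonsingular $B$. A congruence then turns $B$ into a signature matrix $J$. Let $\kappa$ be the number of negative eigenvalues of $J$.

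Our aim is to determine how much of the perturbation theory for $\kappa=0$ survives when $\kappa>0$. In that case eigenvalues may be nonreal, and Jordan blocks may form and split.

For $\kappa=0$ there is an absolute theory and a relative theory. Let $S$ and $E$ be Hermitian, and number all eigenvalues increasingly. The Lidskii--Mirsky theorem \cite{Bhatia} states that
\begin{equation}\label{eq:LM}
\|\diag(\lambda_j(S+E)-\lambda_j(S))\|_{\UI}\le\|E\|_{\UI}
\end{equation}
in every unitarily invariant norm. It contains the inequalities of Weyl and of Hoffman and Wielandt. If $S$ is nonsingular and $\|E\|_2<1$, the multiplicative version of Li and Mathias \cite{LiMathias} gives, for the pair $S-\lambda(I+E)$,
\begin{equation}\label{eq:LiM}
\Bigl\|\diag\Bigl(\log\frac{\lambda_j(S,I+E)}{\lambda_j(S)}\Bigr)\Bigr\|_{\UI}\le\|\log(I+E)\|_{\UI}.
\end{equation}
Eigenspaces are covered by the $\sin\Theta$ theorems of \cite{DK,Li}. Parts of this theory have been carried over to definite pairs \cite{SS,VS,Foth} and to hyperbolic QEPs \cite{LiangLi,TruMio}. In these classes all eigenvalues are real and semisimple.

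Benner, Liang, Miodragovi\'c and Truhar \cite{BLMT} dropped definiteness and obtained relative bounds for regular Hermitian pairs and for \eqref{eq:QEP}. Their work is our starting point. Their bounds contain the Jordan block sizes of the given and the perturbed pair, and the norms of the congruences that reduce both pairs to canonical form. Those norms are in general unbounded near a pair with a Jordan block. One can avoid them by ignoring the Hermitian structure and using the bound of Bhatia, Elsner and Krause \cite{BEK}. That bound is of order $\|E\|_2^{1/n}$, and it says little when the order $n$ is large.

It is known that a small index $\kappa$ helps. Jordan chains have length at most $2\kappa+1$, and the eigenvalues of nonpositive type move continuously \cite{GLR,LN}. Inertia counts locate real eigenvalues up to an error of order $\kappa$ in their number \cite{NN,Philipp}. In Kreiss bounds, the dimension can be replaced by a quantity that depends on the inertia \cite{Kreiss}. There is also an $\ell^p$ theorem for nonnegative perturbations of nonnegative operators in Krein spaces \cite{BLP}. We know of no counterpart of \eqref{eq:LM} or \eqref{eq:LiM} that holds uniformly over all pairs of index $\kappa$.

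We prove that the eigenvalues of $A-\lambda J$ and $A+E-\lambda J$ can always be numbered so that
\begin{equation}\label{eq:intro}
\|\diag(\wtd\lambda_j-\lambda_j)\|_{\UI}\le\|E\|_{\UI}
+c\,(\|A\|_2+\|E\|_2)^{\frac{2\kappa}{2\kappa+1}}\|E\|_2^{\frac1{2\kappa+1}}\,\|I_\kappa\|_{\UI},
\end{equation}
with an absolute constant $c$. Thus the whole cost of indefiniteness is, up to a constant factor, that of one Jordan block of size $2\kappa+1$. The inequality comes from a stronger statement: each pair has a Hermitian model, which reproduces the real parts of its eigenvalues under all Hermitian perturbations, up to an error of the same size. In particular, all of Horn's inequalities carry over with this error. We also prove the relative analogues for small perturbations, and a $\sin\Theta$ theorem without condition numbers of eigenvectors.

Section~\ref{sec:forms} derives a triangular form with $2\kappa+1$ diagonal blocks. Section~\ref{sec:pairs} contains the bounds for pairs, and Section~\ref{sec:QEP} transfers them to the QEP. Section~\ref{sec:ex} gives examples of sharpness, and Section~\ref{sec:con} concludes. One technical lemma is proved in the appendix.

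\medskip
\textbf{Notation.} We write $\|\cdot\|_2$, $\|\cdot\|_{\tr}$ and $\|\cdot\|_{\UI}$ for the spectral norm, the trace norm and an arbitrary unitarily invariant norm. Matrices are padded with zeros where necessary. Singular values are $\sigma_1\ge\sigma_2\ge\cdots$. For Hermitian $X$, $\nu(X)$ is the number of negative eigenvalues and $X_+$ is the positive part. The pair $A-\lambda B$ is also written $(A,B)$. Logarithms are principal values, with argument in $(-\pi,\pi]$. The canonical angles between two subspaces form the diagonal matrix $\Theta(\cdot,\cdot)$. As in \cite{BLMT}, the $m\times m$ matrices $F_m$ and $G_m$ have ones in the positions with $i+j=m+1$ and $i+j=m$, respectively, and zeros elsewhere.

\section{Canonical and triangular forms for matrix pairs}\label{sec:forms}

We use the canonical form only to count eigenvalues and to find an invariant subspace. The norm of its transformation matrix never enters.

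\begin{lemma}[{\cite[Theorem~5.1.1]{GLR}}]\label{lm:can}
Let $A,B$ be Hermitian and $B$ nonsingular. There is a basis of Jordan chains of $B^{-1}A$, each starting with its eigenvector, in which the form $x^HBy$ has a block diagonal matrix. A chain of length $\ell$ at a real eigenvalue contributes a block $\pm F_\ell$. The other chains come in pairs of equal length $\ell$ at conjugate eigenvalues, and each pair contributes a block $F_{2\ell}$.
\end{lemma}

For a real eigenvalue $\lambda$, let $m(\lambda)$ be its algebraic multiplicity, and let $m_-(\lambda)$ be the number of negative squares of $B$ on its root subspace. The \emph{critical eigenvalues} of $(A,B)$ are the real eigenvalues, each repeated $m_-(\lambda)$ times, together with the eigenvalues in the open upper half-plane, repeated according to algebraic multiplicity. In Pontryagin space theory they are called eigenvalues of nonpositive type. The following facts are standard.

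\begin{lemma}\label{lm:crit}
Let $A,B$ be as in Lemma~\ref{lm:can}, and let $\kappa=\nu(B)$.
\begin{enumerate}
\item There are exactly $\kappa$ critical eigenvalues. Each has an eigenvector $x$ with $x^HBx\le0$.
\item As an unordered $\kappa$-tuple, they depend continuously on $(A,B)$.
\item If $x\in\mathbb R$ is not an eigenvalue, then
\begin{equation}\label{eq:inertia}
\nu(A-xB)=\kappa+\sum_{\lambda\in\mathbb R,\ \lambda<x}\bigl(m(\lambda)-2m_-(\lambda)\bigr).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Item 1 can be read off from Lemma~\ref{lm:can}.

For item 2, nonreal eigenvalues cause no difficulty. Take a small disc centred at a real eigenvalue. Its spectral subspace varies continuously, and $B$ is nondegenerate on it. Hence the number of negative squares of $B$ on this subspace is locally constant. By Lemma~\ref{lm:can}, this is the number of critical eigenvalues in the disc.

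For item 3, consider the form $A-xB$ on each block. On a real chain at $\lambda$ it is singular only for $x=\lambda$. So it has the inertia of $B$ for $x<\lambda$, and that of $-B$ for $x>\lambda$. On a pair of nonreal chains it has the inertia of $B$ for all real $x$.
\end{proof}

From now on $J=J^H=J^{-1}$, $\kappa=\nu(J)$, $T=JA$, and $\mu_1,\dots,\mu_\kappa$ are the critical eigenvalues of $(A,J)$. By Pontryagin's theorem \cite{Pont}, $T$ has a nonpositive invariant subspace of dimension $\kappa$. We enlarge the pair so that this subspace becomes neutral. This gives a unitary reduction to anti-triangular form, of the kind studied in \cite{Mehl}.

\begin{lemma}\label{lm:tri}
There is a real diagonal matrix $D$ of order $k\le\kappa$, whose diagonal entries are eigenvalues of $T$, with the following property. Put $\what A=A\oplus D$, $\what J=J\oplus I_k$ and $\what T=\what J\what A$. Then, for some unitary $U=[\,Y\ \ Z\ \ \what JYF_\kappa\,]$,
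\begin{equation}\label{eq:tri}
U^H\what JU=\begin{bmatrix}0&0&F_\kappa\\0&I&0\\F_\kappa&0&0\end{bmatrix},\qquad
U^H\what TU=\begin{bmatrix}T_0&*&*\\0&S_0&*\\0&0&F_\kappa T_0^HF_\kappa\end{bmatrix}.
\end{equation}
Here $S_0$ is Hermitian (possibly empty), and $T_0$ is upper triangular with diagonal $\mu_1,\dots,\mu_\kappa$.
\end{lemma}

\begin{proof}
In the basis of Lemma~\ref{lm:can}, select all chains that belong to the open upper half-plane, and the first $\lfloor\ell/2\rfloor$ vectors of each real chain of length $\ell$. For each real chain of odd length with block $-F_\ell$, put its eigenvalue into $D$. Select also the sum of its middle vector and the corresponding new coordinate vector. The selected vectors span a $\what T$-invariant subspace of dimension $\kappa$. The form $\what J$ vanishes on it, and $\what T$ has the eigenvalues $\mu_1,\dots,\mu_\kappa$ on it.

Let $Y$ be an orthonormal Schur basis of this subspace. Then $Y^H\what JY=0$, so $[\,Y\ \ \what JY\,]$ has orthonormal columns. Their span is $\what J$-invariant and carries all $\kappa$ negative eigenvalues of $\what J$. An orthonormal basis $Z$ of its orthogonal complement therefore satisfies $\what JZ=Z$. This gives the first formula. The second follows from $\what TY=YT_0$ and the fact that $\what J\what T$ is Hermitian.
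\end{proof}

\section{Perturbation bounds for an indefinite Hermitian pair}\label{sec:pairs}

Henrici \cite{Henrici} estimated resolvents from a triangular form, with one factor for each diagonal position. We argue in a similar way with \eqref{eq:tri}, where the middle block costs nothing. We also keep track of the sign of $x^H\what Jx$.

\subsection{Bounds away from the critical eigenvalues}

\begin{lemma}\label{lm:key}
For $j=1,\dots,\kappa$, let $\zeta_j$ lie outside the spectrum of $T$, and let
\[
\ell_j\ge\max\{|\zeta_j-\mu_j|,|\zeta_j-\ol{\mu_j}|\},\qquad w_j\ge\ell_j\|(T-\zeta_j)^{-1}\|_2 .
\]
Let $z\in\mathbb C$ be such that all $\delta_j=\min\{|z-\mu_j|,|z-\ol{\mu_j}|\}$ are positive. Put $\delta=\min_j\delta_j$ and $g_j=1+w_j(1+\ell_j/\delta_j)$.
\begin{enumerate}
\item If $p\ge\prod_j(5g_j)^2$, then every vector $x$ satisfies
\begin{equation}\label{eq:pos}
x^H\what Jx\ge\frac1p\|x\|_2^2-\frac p{\delta^2}\|(\what T-z)x\|_2^2 .
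\end{equation}
\item Let $\dist(z)$ denote the distance from $z$ to the spectrum of $T$. If it is positive and $q\ge\prod_j((1+w_j)g_j)^2$, then $R=(T-z)^{-1}$ satisfies
\[
\sigma_1(R)\le\frac q{\dist(z)},\qquad\sigma_1(R)\sigma_2(R)\le\frac q{\dist(z)^2}.
\]
\end{enumerate}
\end{lemma}

The proof is given in Appendix~\ref{app}. It matters later that the last inequality contains $q$ and not $q^2$.

\subsection{The main result}

We always assume (A1) below, together with either (A2) or (A3).
\begin{enumerate}[({A}1)]
\item $A$ and $E$ are Hermitian of order $n$, $J=J^H=J^{-1}$, $\kappa=\nu(J)\ge1$, and $\|E\|_2\le\eps$ with $\eps>0$.
\item \emph{Absolute case.} The perturbed pair is $(A+E,J)$, and $\omega\ge\|A\|_2+\eps$.
\item \emph{Relative case.} The perturbed pair is $(A,J+E)$, and $A$ is nonsingular. The number $\omega$ is such that for each $j$ there is a $\zeta_j\in\mathbb C$ with
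\[
(|\zeta_j|+|\mu_j|)^2\,\|(A-\zeta_jJ)^{-1}\|_2\le\omega|\mu_j| .
\]
\end{enumerate}
In both cases we put
\[
h=(\omega^{2\kappa}\eps)^{1/(2\kappa+1)} .
\]

\begin{remark}\label{rk:omega}
In (A3) we have $\omega\ge1$, because $\|(T-\zeta_j)^{-1}\|_2\ge|\mu_j-\zeta_j|^{-1}$. The points $\zeta_j$ may be far from the spectrum, so $\omega$ stays bounded when eigenvalues collide. Here are two explicit choices.

Let $\beta=\frac12\|JA-AJ\|_2$. This is the norm of the block of $A$ that couples the two eigenspaces of $J$. The numerical range of $T$ lies within distance $\beta$ of the real axis. Taking $\zeta_j=\ii(2\beta+|\mu_j|)$, we may use
\begin{equation}\label{eq:omega}
\omega=4\bigl(1+\beta/\min_j|\mu_j|\bigr).
\end{equation}

Next let $J$ be diagonal, and let $A$ be scaled diagonally dominant \cite{BD}. That is, $A=W(J_1+N)W$, where $W$ is positive diagonal, $J_1$ is a signature matrix and $\|N\|_2<1$. Take $\zeta_j=\ii|\mu_j|$, and multiply $A-\zeta_jJ$ on both sides by $(W^4+|\mu_j|^2I)^{-1/4}$. The result is within $\|N\|_2$ of a unitary matrix. Hence we may use $\omega=4/(1-\|N\|_2)$, whatever the grading $W$ is.
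\end{remark}

We will apply Lemma~\ref{lm:key} with the following parameters. In the absolute case, take $\zeta_j=\re\mu_j+2\ii\omega$, $\ell_j=3\omega$ and $w_j=3$. This is allowed because $\beta\le\omega$. In the relative case, take $\zeta_j$ from (A3), $\ell_j=|\zeta_j|+|\mu_j|$ and $w_j=\omega|\mu_j|/\ell_j\le\omega$. Then
\begin{equation}\label{eq:g}
g_j=4+9\omega/\delta_j\quad\text{(absolute)},\qquad g_j\le\omega(2+|\mu_j|/\delta_j)\quad\text{(relative)}.
\end{equation}

\begin{theorem}\label{thm:main}
Assume (A1) and (A2), or assume (A1), (A3) and $h\le10^{-3}$. Let $\lambda_j$ and $\wtd\lambda_j$ be the eigenvalues of the unperturbed and the perturbed pair, with algebraic multiplicities. Put $c=6000$.
\begin{enumerate}
\item There is one numbering of the eigenvalues such that, in every unitarily invariant norm,
\begin{align}
\|\diag(\wtd\lambda_j-\lambda_j)\|_{\UI}&\le\|E\|_{\UI}+ch\|I_\kappa\|_{\UI}&&\text{(absolute case)},\label{eq:abs}\\
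\|\diag(\log(\wtd\lambda_j/\lambda_j))\|_{\UI}&\le\|\log(I+E)\|_{\UI}+ch\|I_\kappa\|_{\UI}&&\text{(relative case)}.\label{eq:rel}
\end{align}
\item Let $\psi(z)=\re z$ in the absolute case and $\psi(z)=\log|z|$ in the relative case. There is a Hermitian matrix $S$ of order $n$, independent of $E$ and $\eps$, with the following properties. The values of $\psi$ at its eigenvalues are $\psi(\lambda_1),\dots,\psi(\lambda_n)$. Let $\wtd s_j$ be the eigenvalues of $(S+E,I)$ or of $(S,I+E)$, respectively, and number both $\wtd s_j$ and $\wtd\lambda_j$ by increasing $\psi$. Then
\begin{equation}\label{eq:model}
\max_j|\psi(\wtd\lambda_j)-\psi(\wtd s_j)|\le ch,\qquad\sum_{j=1}^n|\psi(\wtd\lambda_j)-\psi(\wtd s_j)|\le c\kappa h .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
We treat the two cases together, with the following notation.
\[
\begin{array}{l|cccc}
&\varrho(z)&\varphi(z)&d(z,z')&\pi_\tau(x)\\\hline
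\text{absolute}&1&z&|z-z'|&x+\tau\\
\text{relative}&-z&\log z&|\log(z/z')|&x\,e^{\tau\sgn x}
\end{array}
\]
In the relative case the point $0$ is excluded. The perturbed pencil is $A-zJ+\varrho(z)E$. We have $\psi=\re\varphi$, and $d(z,z')=|\varphi(z)-\varphi(z')|$ on the closed upper half-plane. For $f:\mathbb R\to\mathbb R$, put $\|f\|_\varrho=\int|f(x)|\,dx/|\varrho(x)|$. The map $\pi_\tau$ moves real points to the right by the $d$-distance $\tau$, and it preserves the measure $dx/|\varrho(x)|$. In both cases $\eps\le h$.

We call the situation \emph{coarse} if we are in the absolute case and $200h>\omega$. Step~1 is not needed in the coarse situation.

\medskip\noindent\emph{Step 1: a small exceptional set.}
We use Cartan's covering argument \cite[Lecture~11]{Levin}. Put $t_i=200hi/\kappa$ for $i=1,\dots,\kappa$. Call a closed disc of radius $t_i$ \emph{heavy} if it contains at least $i$ of the points $\varphi(\mu_j)$. Select heavy discs one at a time, always taking a largest one that is disjoint from those already selected. At most $\kappa$ discs are selected, and their radii sum to at most $200h$.

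Let $\mathcal D$ be the union of the concentric discs with doubled radii. Every heavy disc meets a selected disc that is at least as large, so its centre lies in $\mathcal D$. Each connected component of $\mathcal D$ has diameter at most $800h$.

Let $z$ lie in the closed upper half-plane, with $\varphi(z)\notin\mathcal D$. If $\mu_j$ is the $i$-th nearest critical eigenvalue to $z$ in the distance $d$, then $d(z,\mu_j)>t_i$. In the absolute case this gives $\delta_j>t_i$, and $t_i\le\omega$. In the relative case $t_i\le1$. There the inequality $|\log(1+v)|\le-\log(1-|v|)$ for $|v|<1$ gives
\[
\delta_j\ge(1-e^{-t_i})\max\{|z|,|\mu_j|\}\ge\tfrac12t_i\max\{|z|,|\mu_j|\}.
\]
In both cases \eqref{eq:g} yields $g_j\le13\omega/t_i$, and $\delta\ge100h|\varrho(z)|/\kappa$. Since $\kappa!\ge(\kappa/e)^\kappa$ and $(\omega/h)^{2\kappa}=h/\eps$,
\[
\prod_j(5g_j)^2\le\Bigl(\frac{65e\,\omega}{200h}\Bigr)^{2\kappa}\le0.8^\kappa\,\frac h\eps\le\frac{2h}{\kappa\eps}.
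\]
Take the last number as $p$ in \eqref{eq:pos}. For such $z$ and all unit vectors $x$, we obtain
\begin{equation}\label{eq:type}
\|(\what A-z\what J)x\|_2\le3\eps|\varrho(z)|\quad\Longrightarrow\quad x^H\what Jx\ge\frac{\kappa\eps}{4h}.
\end{equation}

\medskip\noindent\emph{Step 2: the critical eigenvalues move little.}
For Hermitian $E'$ of order $n+k$ with $\|E'\|_2\le3\eps$, let $\what P_{E'}(z)=\what A-z\what J+\varrho(z)E'$. By Lemma~\ref{lm:crit}, the critical eigenvalues of $\what P_{tE'}$ form a continuous unordered tuple for $0\le t\le1$. They can therefore be written as continuous functions of $t$ that start at the $\mu_j$ \cite[Theorem~II.5.2]{Kato}. Denote their values at $t=1$ by $\mu_j(E')$.

Let $z$ be a point on one of these paths, and let $x$ be a unit eigenvector as in Lemma~\ref{lm:crit}. Then the premise of \eqref{eq:type} holds. But $x^H\what Jx\le0$ in the absolute case, and $x^H\what Jx\le3\eps<\kappa\eps/(4h)$ in the relative case. Hence $\varphi(z)\in\mathcal D$. So $\varphi(\mu_j(E'))$ lies in the same component of $\mathcal D$ as $\varphi(\mu_j)$. In particular,
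\begin{equation}\label{eq:critmove}
d(\mu_j(E'),\mu_j(E''))\le800h\qquad\text{if }\|E'\|_2\le\eps\text{ and }\|E''\|_2\le3\eps .
\end{equation}
In the coarse situation \eqref{eq:critmove} is trivial, because its left side is at most $2\|A\|_2+4\eps\le4\omega$.

\medskip\noindent\emph{Step 3: a trace inequality.}
Put $\what\nu_{E'}(x)=\nu(\what P_{E'}(x))$. We claim that
\begin{equation}\label{eq:trace}
\|\what\nu_{E_1}-\what\nu_{E_2}\|_\varrho\le2\|E_1-E_2\|_{\tr}+3200\kappa h\qquad\text{if }\|E_1\|_2,\|E_2\|_2\le\eps .
\end{equation}
As in \cite{LiMathias}, we compare with a common upper bound, namely $E_3=E_1+(E_2-E_1)_+$. It satisfies $E_3\succeq E_1$, $E_3\succeq E_2$ and $\|E_3\|_2\le3\eps$.

Fix $i\in\{1,2\}$. The step function $f=\what\nu_{E_i}-\what\nu_{E_3}$ vanishes near $\pm\infty$, and in the relative case also near $0$. By monotonicity, $f/\varrho\ge0$. Moreover $\psi'=1/\varrho$ in the absolute case and $\psi'=-1/\varrho$ in the relative case. Integration by parts and \eqref{eq:inertia} give
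\[
\|f\|_\varrho=\Bigl|\int f\,d\psi\Bigr|=|\Sigma(E_i)-\Sigma(E_3)|,
\]
where, with $\lambda$ running over the eigenvalues of $\what P_{E'}$,
\[
\Sigma(E')=\sum_{\lambda\in\mathbb R}(m(\lambda)-2m_-(\lambda))\psi(\lambda)=\sum_{\text{all }\lambda}\psi(\lambda)-2\sum_{j=1}^\kappa\psi(\mu_j(E')).
\]
The sum over all eigenvalues, with multiplicities, equals $\tr\what J(\what A+E')$ in the absolute case. It equals $\log|\det\what A|-\log|\det(\what J+E')|$ in the relative case, where $\|(\what J+E')^{-1}\|_2\le2$. Differentiating along the segment from $E_i$ to $E_3$, we see that this sum changes by at most $2\tr(E_3-E_i)$. By \eqref{eq:critmove},
\[
\|f\|_\varrho\le2\tr(E_3-E_i)+1600\kappa h .
\]
Adding the estimates for $i=1,2$ proves \eqref{eq:trace}.

The same argument applies to a pair $(\what S,I)$ with $\what S$ Hermitian, and nonsingular in the relative case. Such a pair has no critical eigenvalues, so the last term of \eqref{eq:trace} is then absent.

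\medskip\noindent\emph{Step 4: the Hermitian model.}
Choose real numbers $\mu_j^\circ$ with $\psi(\mu_j^\circ)=\psi(\mu_j)$, taking $\mu_j^\circ=\mu_j$ if $\mu_j$ is real. Put $\chi(x)=\#\{j:\mu_j^\circ<x\}$ and
\[
\what S=U\diag(\mu_1^\circ,\dots,\mu_\kappa^\circ,S_0,\mu_\kappa^\circ,\dots,\mu_1^\circ)U^H .
\]
The eigenvalues of $\what S$ are those of $T\oplus D$, with each nonreal $\mu_j$ and $\ol{\mu_j}$ replaced by $\mu_j^\circ$. Take $k$ orthonormal eigenvectors of $\what S$ for the diagonal entries of $D$. Let $W$ be a unitary matrix that maps the last $k$ coordinate vectors to them, and that fixes every vector orthogonal to both families. Then
\[
W^H\what SW=S\oplus D
\]
for a Hermitian $S$ of order $n$, and the eigenvalues of $S$ are as stated in item 2.

Let $\what E=E\oplus0$, $E_0=ZZ^H\what EZZ^H$ and $E_W=W\what EW^H$. Each of the forms $\what E-E_0$ and $\what E-E_W$ has norm at most $2\eps$, and vanishes on a subspace of codimension at most $2\kappa$. So each has rank at most $4\kappa$, and
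\begin{equation}\label{eq:rank}
\|\what E-E_0\|_{\tr}\le8\kappa\eps,\qquad\|E_W-E_0\|_{\tr}\le16\kappa\eps .
\end{equation}
By \eqref{eq:tri},
\[
U^H\what P_{E_0}(x)U=\begin{bmatrix}0&0&*\\0&S_0-x+\varrho(x)Z^H\what EZ&*\\ *&*&*\end{bmatrix}.
\]
The two anti-diagonal corner blocks are nonsingular for all but finitely many $x$. For such $x$, block elimination shows that $\what\nu_{E_0}(x)$ is $\kappa$ plus the number of negative eigenvalues of the middle block. Hence, almost everywhere,
\[
\what\nu_{E_0}(x)=\kappa-2\chi(x)+\nu(\what S-x+\varrho(x)E_0).
\]
Write $\nu_E(x)=\nu(A-xJ+\varrho(x)E)$ and $\nu^S_E(x)=\nu(S-x+\varrho(x)E)$. Then
\[
\what\nu_{\what E}(x)=\nu_E(x)+\nu(D-x),\qquad\nu(\what S-x+\varrho(x)E_W)=\nu^S_E(x)+\nu(D-x).
\]
Apply Step 3 to $\what E,E_0$ for the pair $(\what A,\what J)$, and to $E_0,E_W$ for the pair $(\what S,I)$. With \eqref{eq:rank} we get
\begin{equation}\label{eq:shift}
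\nu_E-\kappa=\nu^S_E-2\chi+v_E,\qquad\|v_E\|_\varrho\le48\kappa\eps+3200\kappa h\le3250\kappa h .
\end{equation}
For $E=0$ the identities above show that $v_0=0$ almost everywhere.

\medskip\noindent\emph{Step 5: the numbering.}
Let $\wtd\mu_i=\mu_i(\what E)$. These are the critical eigenvalues of the perturbed pair. Match $\mu_i$ with $\wtd\mu_i$. If both are nonreal, match their conjugates as well.

Let $\mathcal I$ be the set of indices for which at least one of $\mu_i,\wtd\mu_i$ is real. If both are real, put $b_i=\mu_i$ and $\wtd b_i=\wtd\mu_i$. If only one is real, let $b_i=\wtd b_i$ be that one. In this second case the conjugate of the nonreal one is still unmatched, and we temporarily replace it by $b_i$. By \eqref{eq:critmove}, this moves it by at most $800h$.

The unmatched eigenvalues now form two real lists $a_1\le a_2\le\cdots$ and $\wtd a_1\le\wtd a_2\le\cdots$ of equal length. Match $a_j$ with $\wtd a_j$. Let $N(x)$, $\wtd N(x)$, $b(x)$, $\wtd b(x)$ be the numbers of points $a_j$, $\wtd a_j$, $b_i$, $\wtd b_i$ below $x$, where $i\in\mathcal I$. If $x$ is an eigenvalue of neither pair, \eqref{eq:inertia} gives
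\begin{equation}\label{eq:N}
N(x)=\nu_0(x)-\kappa+b(x),\qquad\wtd N(x)=\nu_E(x)-\kappa+\wtd b(x).
\end{equation}
In the relative case $b_i$ and $\wtd b_i$ have the same sign, because $800h<\pi$. Since $\nu_0(0)=\nu_E(0)$, it follows that $N(0)=\wtd N(0)$. So $a_j$ and $\wtd a_j$ have the same sign as well.

\medskip\noindent\emph{Step 6: the largest displacement.}
Let $d_j=d(\lambda_j,\wtd\lambda_j)$ for the numbering of Step 5. We show that
\begin{equation}\label{eq:weyl}
\max_jd_j\le2600h .
\end{equation}
This is trivial in the coarse situation. Otherwise, the projection $\re\mathcal D$ consists of at most $\kappa$ intervals, of total length at most $800h$. Hence between any $x$ and $\pi_{1000h}(x)$ there are points $x_1$ and $x_2=\pi_\Delta(x_1)$, eigenvalues of neither pair, such that
\[
50h/\kappa\le\Delta\le1000h,\qquad\psi([x_1,x_2])\cap\re\mathcal D=\emptyset .
\]
By Step 2, $b_i$ and $\wtd b_i$ lie on the same side of $[x_1,x_2]$. Thus $b$ and $\wtd b$ have one common constant value on that interval.

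For $0\le t\le1$, let $y=\pi_{t\Delta}(x_1)$ and $X(t)=A-yJ+t\varrho(y)E$. Note that $dy/dt=\Delta|\varrho(y)|$, and that $\Delta\le1$ in the relative case. If $u$ is a unit vector with $X(t)u=0$, then \eqref{eq:type} applies to $u\oplus0$, and
\[
u^HX'(t)u\le|\varrho(y)|\Bigl(-\Delta\frac{\kappa\eps}{4h}+2\eps\Bigr)<0 .
\]
So the analytic eigenvalue branches of $X(t)$ can cross zero only downwards, and $\nu_0(x_1)\le\nu_E(x_2)$. By \eqref{eq:N},
\[
N(x)\le N(x_1)\le\wtd N(x_2)\le\wtd N(\pi_{1000h}(x)).
\]
Replacing $tE$ by $(1-t)E$ gives the same inequality with $N$ and $\wtd N$ interchanged. Therefore $d(a_j,\wtd a_j)\le1000h$. Undoing the replacements of Step 5 adds at most $1600h$. Together with \eqref{eq:critmove}, this proves \eqref{eq:weyl}.

\medskip\noindent\emph{Step 7: proof of item 1.}
Let $d^S_1\ge\dots\ge d^S_n$ be the distances between corresponding increasingly ordered eigenvalues of the model $(S,I)$ and of its perturbation. By \eqref{eq:LM} or \eqref{eq:LiM}, $d_1^S\le2\eps$. For $\tau\ge0$, the number $(N(x)-\wtd N(\pi_\tau(x)))_+$ counts the indices $j$ with $a_j<x$ and $\pi_\tau(x)\le\wtd a_j$. Consequently,
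\[
\sum_j(d(a_j,\wtd a_j)-\tau)_+=\|(N-\wtd N\circ\pi_\tau)_+\|_\varrho+\|(\wtd N-N\circ\pi_\tau)_+\|_\varrho .
\]
The same identity holds for the $d_j^S$, with $\nu^S_0$ and $\nu^S_E$ in place of $N$ and $\wtd N$.

By \eqref{eq:shift} and \eqref{eq:N}, we have $N=\nu_0^S+f$ and $\wtd N=\nu_E^S+f+v$ almost everywhere, where $f=b-2\chi$ and $v=v_E+\wtd b-b$. Here $\|v\|_\varrho\le4050\kappa h$. The step function $f$ has total variation at most $3\kappa$, so $\|f-f\circ\pi_\tau\|_\varrho\le3\kappa\tau$. The negative part of $v$ enters only the first norm in the identity, and the positive part only the second. Hence
\[
\sum_j(d(a_j,\wtd a_j)-\tau)_+\le\sum_j(d_j^S-\tau)_++4050\kappa h+6\kappa\tau .
\]
The direct matches and the replacements in Step 5 number at most $2\kappa$ in total, and each contributes at most $800h$. So, for $0\le\tau\le2\eps$,
\[
\sum_j(d_j-\tau)_+\le\sum_j(d_j^S-\tau)_++c\kappa h .
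\]
Arrange the $d_j$ decreasingly, and take $\tau=d_l^S$. Since $d_1+\dots+d_l\le l\tau+\sum_j(d_j-\tau)_+$, this estimate and \eqref{eq:weyl} give
\[
\sum_{j\le l}d_j\le\sum_{j\le l}d^S_j+ch\min\{l,\kappa\},\qquad l=1,\dots,n .
\]
Ky Fan's dominance theorem \cite{Bhatia} now yields
\[
\|\diag(d_j)\|_{\UI}\le\|\diag(d_j^S)\|_{\UI}+ch\|I_\kappa\|_{\UI}.
\]
Item 1 follows from \eqref{eq:LM} or \eqref{eq:LiM}.

\medskip\noindent\emph{Step 8: proof of item 2.}
Sorting two real lists minimizes their largest difference. So the first bound in \eqref{eq:model} follows from \eqref{eq:weyl} and $d_1^S\le2\eps$.

The sum in \eqref{eq:model} equals $\int|g(t)|\,dt$, where
\[
g(t)=\#\{j:\psi(\wtd\lambda_j)<t\}-\#\{j:\psi(\wtd s_j)<t\}.
\]
Put $g_0(t)=\#\{i:\psi(\wtd\mu_i)<t\}-\#\{i:\psi(\mu_i)<t\}$. By \eqref{eq:inertia} and \eqref{eq:shift}, almost everywhere
\[
g(t)-2g_0(t)=\begin{cases}v_E(t)&\text{in the absolute case},\\v_E(e^t)-v_E(-e^t)&\text{in the relative case}.\end{cases}
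\]
By \eqref{eq:critmove}, $\int|g_0|\le800\kappa h$. Hence $\int|g|\le4850\kappa h$.
\end{proof}

\begin{remark}
In the absolute case, let $E$ range over all Hermitian matrices with prescribed eigenvalues. Then the ordered spectra of $S+E$ fill the polytope defined by Horn's inequalities \cite{Fulton} for the numbers $\re\lambda_j$ and the eigenvalues of $E$. Since $S$ does not depend on $E$, item 2 shows that the set of attainable ordered vectors $(\re\wtd\lambda_j)$ is within $\ell^1$ Hausdorff distance $c\kappa h$ of this polytope. So Horn's conditions are both necessary and sufficient, up to that error.
\end{remark}

\begin{remark}
The relative case covers perturbations of both matrices, measured as in \cite{BLMT}. Let $\delta A$ and $\delta B$ be Hermitian, with $\alpha=\|A^{-1}\delta A\|_2<1$. Define $X=(I+A^{-1}\delta A)^{-1/2}$ by the binomial series. Then $X^HA=AX$, so $X^H(A+\delta A)X=A$. Thus $(A+\delta A,J+\delta B)$ is congruent to $(A,J+E)$, where
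\[
E=(X-I)^HJX+J(X-I)+X^H\delta BX .
\]
Estimating the series termwise gives
\[
\|E\|_{\UI}\le\frac{\|A^{-1}\delta A\|_{\UI}+\|\delta B\|_{\UI}}{1-\alpha}.
\]
\end{remark}

\subsection{A bound for eigenspaces}

The next theorem needs only the eigenvalues of the unperturbed pair, together with $\kappa$ and $\omega$.

\begin{theorem}\label{thm:sin}
Assume (A1), and either (A2) or (A3). Let $\varrho(z)=1$ or $\varrho(z)=-z$, respectively. Let $\Omega\subset\mathbb C$ be bounded and open, with piecewise smooth boundary on which $\dist(z)\ge\gamma|\varrho(z)|$. In the absolute case let $0<\gamma\le\omega$ and $q=(52\omega/\gamma)^{2\kappa}$. In the relative case let $0<\gamma\le1$ and $q=(8\omega^2/\gamma)^{2\kappa}$.

If $\eps\le\gamma/(4q)$, then the spectral subspaces $\mathcal X$ and $\wtd{\mathcal X}$ of the two pairs for $\Omega$ have equal dimension, and
\begin{equation}\label{eq:sin}
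\|\sin\Theta(\mathcal X,\wtd{\mathcal X})\|_{\UI}\le\frac{2q}\pi\,\|E\|_{\UI}\int_{\partial\Omega}\frac{|\varrho(z)|\,|dz|}{\dist(z)^2}.
\end{equation}
In the relative case with $\Omega=\{|z|<r\}$, this gives
\begin{equation}\label{eq:sincircle}
\|\sin\Theta(\mathcal X,\wtd{\mathcal X})\|_{\UI}\le16(\kappa+1)(8\omega^2)^{2\kappa}\,\frac{\|E\|_{\UI}}{\gamma^{2\kappa+1}}.
\end{equation}
\end{theorem}

\begin{proof}
On $\partial\Omega$ we have $\delta_j\ge\gamma|\varrho(z)|$ and $|\mu_j|\le|z|+\delta_j$. By \eqref{eq:g}, the number $q$ is therefore admissible in Lemma~\ref{lm:key}. In particular, $\|\varrho(z)E(A-zJ)^{-1}\|_2\le1/4$ on $\partial\Omega$.

For $0\le t\le1$, let $(A_t,B_t)$ be the pair perturbed by $tE$, and put $T_t=B_t^{-1}A_t$. Then $\|B_t\|_2\le5/4$ and $\|B_t^{-1}\|_2\le4/3$. For $z\in\partial\Omega$ the resolvent
\[
R_t=(T_t-z)^{-1}=(A-zJ)^{-1}\bigl(I+t\varrho(z)E(A-zJ)^{-1}\bigr)^{-1}B_t
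\]
exists, and $\sigma_1(R_t)\sigma_2(R_t)\le\frac{25}9q/\dist(z)^2$.

The spectral subspace of $T_t$ for $\Omega$ thus depends smoothly on $t$. We may assume that it is neither zero nor the whole space. Choose a smooth unitary matrix $[\,X\ \ X_\perp\,]$ such that $X$ spans this subspace and $X^HX'=0$. Then $X'=X_\perp V$ for some $V=V(t)$. In this basis $T_t$ is block upper triangular, with diagonal blocks $T_{11}$ and $T_{22}$.

Compress $R_t$ to the leading left and right singular vectors of its two diagonal blocks. The result is a triangular $2\times2$ matrix, and its determinant shows that
\begin{equation}\label{eq:prod}
\|(T_{11}-z)^{-1}\|_2\,\|(T_{22}-z)^{-1}\|_2\le\sigma_1(R_t)\sigma_2(R_t).
\end{equation}
Differentiating $T_tX=XT_{11}$ gives the Sylvester equation $T_{22}V-VT_{11}=-X_\perp^HT_t'X$. Here $T_t'X=JEX$ in the absolute case, and $T_t'X=-B_t^{-1}EXT_{11}$ in the relative case. The contour integral formula for its solution \cite[Section~VII.2]{Bhatia} gives
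\[
V=\pm\frac1{2\pi\ii}\int_{\partial\Omega}\varrho(z)(T_{22}-z)^{-1}X_\perp^HB_t^{-1}EX(T_{11}-z)^{-1}\,dz .
\]
In the relative case we have used $T_{11}(T_{11}-z)^{-1}=I+z(T_{11}-z)^{-1}$ and the fact that $(T_{22}-z)^{-1}$ is analytic in $\Omega$. Now
\[
\|\sin\Theta(\mathcal X,\wtd{\mathcal X})\|_{\UI}=\|X_\perp(0)^HX(1)\|_{\UI}\le\int_0^1\|V(t)\|_{\UI}\,dt .
\]
So \eqref{eq:sin} follows from \eqref{eq:prod}, because $\frac{25}9\cdot\frac43<4$.

Finally, the eigenvalues of $T$ lie on at most $2\kappa+2$ rays from the origin. A point of the circle $|z|=r$ at angle $\vartheta\le\pi$ from a ray is at distance at least $r\vartheta/\pi$ from it. The integral in \eqref{eq:sin} is then at most
\[
2(2\kappa+2)\int_0^\infty\max\{\gamma,\vartheta/\pi\}^{-2}\,d\vartheta=\frac{8\pi(\kappa+1)}\gamma ,
\]
which proves \eqref{eq:sincircle}.
\end{proof}

\section{Relative bounds for a Hermitian QEP}\label{sec:QEP}

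We return to \eqref{eq:QEP}. Write $M=L_MJ_ML_M^H$ and $K=-L_KJ_KL_K^H$, with signature matrices $J_M$ and $J_K$. We use the linearization
\begin{equation}\label{eq:lin}
A=\begin{bmatrix}-L_M^{-1}CL_M^{-H}&L_M^{-1}L_K\\L_K^HL_M^{-H}&0\end{bmatrix},\qquad
J=\begin{bmatrix}J_M&0\\0&J_K\end{bmatrix},
\end{equation}
for which $\kappa=\nu(M)+\nu(-K)$. Every Hermitian perturbation $\wtd Q$ of $Q$ can be written as
\begin{gather*}
\delta M=L_M\Gamma_ML_M^H,\qquad\delta K=L_K\Gamma_KL_K^H,\\
\delta C=L_M\Gamma_CL_K^H+L_K\Gamma_C^HL_M^H ,
\end{gather*}
for instance with $\Gamma_C=\frac12L_M^{-1}\delta C\,L_K^{-H}$. We measure it by the Hermitian matrix
\[
\Gamma=\begin{bmatrix}\Gamma_M&\Gamma_C\\\Gamma_C^H&\Gamma_K\end{bmatrix}.
\]
By the spectral subspaces of $Q$ we mean those of the companion matrix
\[
\mathcal C_Q=\begin{bmatrix}-M^{-1}C&-M^{-1}K\\I&0\end{bmatrix}.
\]
Angles between them are taken in the energy inner product, whose matrix is $L_ML_M^H\oplus L_KL_K^H$.

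\begin{theorem}\label{thm:QEP}
Let $M,C,K$ be Hermitian, with $M,K$ nonsingular and $\kappa\ge1$. Let $\omega$ be as in (A3) for the pair \eqref{eq:lin}. Suppose $0<\theta=\|\Gamma\|_2<1/2$, and put $\eps=\theta/(1-\theta)$.
\begin{enumerate}
\item If $h=(\omega^{2\kappa}\eps)^{1/(2\kappa+1)}\le10^{-3}$, then the eigenvalues of $Q$ and $\wtd Q$ can be numbered so that, in every unitarily invariant norm,
\[
\|\diag(\log(\wtd\lambda_j/\lambda_j))\|_{\UI}\le\frac{\|\Gamma\|_{\UI}}{1-2\theta}+6000\,h\,\|I_\kappa\|_{\UI}.
\]
\item Let $0<\gamma\le1$, and let the circle $|z|=r$ have distance at least $\gamma r$ from the eigenvalues of $Q$. Put $q=(8\omega^2/\gamma)^{2\kappa}$. If $\eps\le\gamma/(4q)$, then the spectral subspaces of $Q$ and $\wtd Q$ for $|z|<r$ satisfy
\[
\|\sin\Theta\|_{\UI}\le17(\kappa+1)\,\frac q\gamma\,\|\Gamma\|_{\UI}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Put $N=J_K-\Gamma_K$, so that $\|N^{-1}\|_2\le1/(1-\theta)$. Define
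\[
E=\begin{bmatrix}\Gamma_M&\Gamma_CJ_K\\J_K\Gamma_C^H&J_K\Gamma_KJ_K\end{bmatrix}
+\begin{bmatrix}\Gamma_C\\J_K\Gamma_K\end{bmatrix}N^{-1}\begin{bmatrix}\Gamma_C\\J_K\Gamma_K\end{bmatrix}^H .
\]
Then $\|E\|_{\UI}\le\|\Gamma\|_{\UI}/(1-\theta)$. In particular $\|E\|_2\le\eps$, and
\[
\|\log(I+E)\|_{\UI}\le\frac{\|E\|_{\UI}}{1-\eps}\le\frac{\|\Gamma\|_{\UI}}{1-2\theta}.
\]
Multiplying out gives
\[
J+E=\begin{bmatrix}J_M+\Gamma_M+\Gamma_CN^{-1}\Gamma_C^H&\Gamma_CN^{-1}\\N^{-1}\Gamma_C^H&N^{-1}\end{bmatrix}.
\]
Let $V=L_M^H\oplus J_KL_K^H$ and $\wtd V=(I-\Xi)V$, where $\Xi=\bigl[\begin{smallmatrix}0&0\\\Gamma_C^H&\Gamma_KJ_K\end{smallmatrix}\bigr]$. Then
\[
(J+E)\wtd V=\begin{bmatrix}L_M^{-1}\wtd M&\Gamma_CL_K^H\\0&L_K^H\end{bmatrix},\qquad
A\wtd V=\begin{bmatrix}\Gamma_CL_K^H-L_M^{-1}\wtd C&-L_M^{-1}\wtd K\\L_K^H&0\end{bmatrix}.
\]
Hence $A\wtd V=(J+E)\wtd V\mathcal C_{\wtd Q}$, and likewise $AV=JV\mathcal C_Q$. So $Q$ and $\wtd Q$ have the eigenvalues of $(A,J)$ and $(A,J+E)$, and item 1 follows from \eqref{eq:rel}.

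For item 2, note that $V$ maps the energy inner product to the Euclidean one, and maps the spectral subspace of $Q$ to $\mathcal X$. Let $Y$ be an orthonormal basis of the image under $V$ of the spectral subspace of $\wtd Q$. Then $(I-\Xi)Y$ spans $\wtd{\mathcal X}$, and $\|\Xi\|_{\UI}\le\|\Gamma\|_{\UI}$. If $X_\perp$ is an orthonormal basis of $\mathcal X^\perp$, it follows that
\[
\|X_\perp^HY\|_{\UI}\le(1+\theta)\|\sin\Theta(\mathcal X,\wtd{\mathcal X})\|_{\UI}+\|\Gamma\|_{\UI}.
\]
Now use \eqref{eq:sincircle}, together with $q\ge64$ and $\theta\le1/256$.
\end{proof}

\begin{remark}
Consider a gyroscopic system $s^2M+sG+K_0$, with $M\succ0$, $G=-G^H$ and a nonsingular Hermitian stiffness matrix $K_0$. The substitution $s=-\ii\lambda$ gives \eqref{eq:QEP} with $C=\ii G$ and $K=-K_0$. Then $\kappa=\nu(K_0)$ is the number of statically unstable modes. Choose $L_M^{-1}L_K$ diagonal, which is possible because $M\succ0$. Then \eqref{eq:omega} holds with $\beta^2$ equal to the largest eigenvalue of $-M^{-1}K_0$. Neither the number of degrees of freedom nor the highest frequency enters the constants. With one unstable mode, the exponent in $h$ is $1/3$.
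\end{remark}

\section{Examples}\label{sec:ex}

The following examples are computed exactly. Throughout, $m=2\kappa+1$ and $e_j$ are the coordinate vectors. The matrix $F_m$ is a Hermitian involution with $\kappa$ negative eigenvalues, and $F_mG_m$ is the lower shift.

\begin{example}[The two terms in Theorem~\ref{thm:main}]
Let $J=F_m$ and $E=\eps e_me_m^T$, and let $\eps\to0$. The pair $(G_m,J)$ has only the eigenvalue $0$, while the eigenvalues of $(G_m+E,J)$ solve $\lambda^m=\eps$. With $\omega=1+\eps$, the left side of \eqref{eq:abs} is $\eps^{1/m}\|I_m\|_{\UI}\ge\frac12h\|I_\kappa\|_{\UI}$, whereas $\|E\|_{\UI}=o(h)$.

For the relative case take $A=F_m+G_m$. The choice $\zeta_j=-1$ allows $\omega=4$. The eigenvalues of $(A,J+E)$ solve $(\lambda-1)^m=-\eps\lambda$. So the left side of \eqref{eq:rel} is at least $(\frac14-o(1))h\|I_\kappa\|_{\UI}$. In both cases the additive term is optimal up to an absolute factor, for every $\kappa$ and every unitarily invariant norm.

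The factor one in the first term cannot be lowered either. Take $A=J$, $E=\frac\eps2(I+J)$ and the trace norm. The left sides of \eqref{eq:abs} and \eqref{eq:rel} then equal the first terms on the right. These grow linearly in $n$, while the additive term stays fixed.
\end{example}

\begin{example}[The power of the gap]
Let $0<\gamma<1/3$ and $a=1-3\gamma$. Take
\[
A=(F_m+G_m)\oplus a,\qquad J=F_m\oplus1,\qquad E=\eps(e_me_{m+1}^T+e_{m+1}e_m^T).
\]
For small $\eps$, the relative case of Theorem~\ref{thm:sin} applies with $\omega=4$ and $r=1-\frac32\gamma$. To first order in $\eps$, the eigenvector $e_{m+1}$ acquires the upper part $a\eps(3\gamma I+F_mG_m)^{-1}e_1$. The last entry of this vector has modulus $a\eps(3\gamma)^{-(2\kappa+1)}$. So the power of $\gamma$ in \eqref{eq:sincircle} is optimal.
\end{example}

\begin{example}[A QEP with $M=I$]
Let $n=\kappa+1$, let $N$ be the upper shift of order $n$, and write $s=\lambda-1$. Put
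\[
Q(\lambda)=(sI+N)^T(sI+N)+2s\,e_ne_n^T=(sI+N)^T\bigl(I+\tfrac2se_ne_n^T\bigr)(sI+N).
\]
Then $M=I$. The matrix $K=Q(0)$ is congruent to $I-2e_ne_n^T$, so it has $\kappa$ positive eigenvalues. Adding $te_1e_1^T$ to $K$ gives the determinant
\[
(\lambda-1)^{2\kappa+1}(\lambda+1)+t\bigl(1+O(\lambda-1)\bigr).
\]
As $t\to0$, exactly $2\kappa+1$ eigenvalues move by $|t/2|^{1/(2\kappa+1)}(1+o(1))$. So the exponent in item 1 of Theorem~\ref{thm:QEP} is optimal even when $M$ is positive definite.
\end{example}

\section{Conclusions}\label{sec:con}

Under Hermitian perturbations, a pair with $\kappa$ negative squares obeys the eigenvalue inequalities of a Hermitian matrix, up to an error comparable to that of one Jordan block of size $2\kappa+1$. The absolute bounds hold for perturbations of any size. The relative bounds and the $\sin\Theta$ theorem hold under explicit smallness conditions, and they apply to Hermitian QEPs with nonsingular $M$ and $K$. None of the bounds requires the Jordan structure of either problem.

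The results are most informative when $\kappa$ is small compared with the dimension. The absolute constants are large and have not been optimized. We also do not claim that the power of $\omega$ in \eqref{eq:sincircle} is the best one.

\appendix
\section{Proof of Lemma~\ref{lm:key}}\label{app}

We work in the basis \eqref{eq:tri}. The diagonal entries of $D$ are eigenvalues of $T$, so $\|(\what T-\zeta)^{-1}\|_2=\|(T-\zeta)^{-1}\|_2$. Suppose that we delete some leading and trailing rows and the corresponding columns, keeping the block $S_0$ whole. By triangularity, the resolvent of the remaining matrix is a submatrix of the resolvent of $\what T$. So the hypothesis on $w_j$ passes to all these matrices.

\medskip\noindent\emph{Item 1.}
For the central blocks $S_0$ and $I$, inequality \eqref{eq:pos} holds with $p=1$. We restore the outer rows and columns one pair at a time, keeping $\delta$ fixed. Dropping the index $j$ from $\mu,\zeta,\ell,w,g$, one step concerns
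\[
T_*=\begin{bmatrix}\mu&*&*\\0&T'&*\\0&0&\ol\mu\end{bmatrix},\qquad
J_*=\begin{bmatrix}0&0&1\\0&J'&0\\1&0&0\end{bmatrix}.
\]
We assume \eqref{eq:pos} for $T',J'$ with a constant $p'\ge1$, and prove it for $T_*,J_*$ with $25g^2p'$.

Let $R_{ik}$ be the blocks of $(T_*-\zeta)^{-1}$, so that $\ell\|R_{ik}\|_2\le w$. For $x=(\xi,y,\eta)$ put
\[
r=(T_*-z)x,\qquad f=(T_*-\zeta)x=r+(z-\zeta)x,\qquad t=\|r\|_2/\delta .
\]
We use repeatedly that $|z-\zeta|/|z-\mu|$ and $|z-\zeta|/|z-\ol\mu|$ are at most $1+\ell/\delta_j$.

The third block row gives $|\eta|\le\|r\|_2/|z-\ol\mu|\le t$ and $|f_3|\le\ell|\eta|$.

Put $y'=(T'-\zeta)^{-1}f_2$. The second row of $x=(T_*-\zeta)^{-1}f$ gives $y-y'=R_{23}f_3$. Also $(T'-z)y'=r_2+(z-\zeta)(y-y')$. Hence
\[
\|y-y'\|_2\le w|\eta|\le gt,\qquad\|(T'-z)y'\|_2\le g\|r\|_2 .
\]

The first row gives $(\mu-z)\xi=r_1+(\mu-\zeta)(R_{12}f_2+R_{13}f_3)$. Hence
\[
|\xi|\le\frac{\|r\|_2+w\bigl(\|r\|_2+|z-\zeta|\,\|y\|_2+\ell t\bigr)}{|z-\mu|}\le g(t+\|y\|_2).
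\]

Now apply the induction hypothesis to $y'$. We use $\|y'\|_2^2\ge\frac12\|y\|_2^2-g^2t^2$, and then $4gt\|y\|_2\le\|y\|_2^2/(4p')+16p'g^2t^2$. This gives
\begin{align*}
x^HJ_*x&\ge y'^HJ'y'-2gt\|y\|_2-g^2t^2-2|\xi||\eta|\\
&\ge\frac{\|y\|_2^2}{2p'}-4gt\|y\|_2-5p'g^2t^2\ \ge\ \frac{\|y\|_2^2}{4p'}-21p'g^2t^2 .
\end{align*}
Finally $\|x\|_2^2\le3g^2(t^2+\|y\|_2^2)$, so
\[
x^HJ_*x\ge\frac{\|x\|_2^2}{12p'g^2}-22p'g^2t^2 .
\]
This implies \eqref{eq:pos} with the constant $25g^2p'$, and with any larger constant.

\medskip\noindent\emph{Item 2.}
We now split off one scalar diagonal entry at a time. For a leading entry $\mu$, with off-diagonal row $b^H$ and remaining block $T'$, put $v^H=b^H(T'-\zeta)^{-1}$. This row is $\zeta-\mu$ times the off-diagonal row of the resolvent at $\zeta$, so $\|v\|_2\le w$. We have
\[
\begin{bmatrix}\mu-z&b^H\\0&T'-z\end{bmatrix}
=\begin{bmatrix}1&v^H\\0&I\end{bmatrix}
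\begin{bmatrix}\mu-z&0\\0&T'-z\end{bmatrix}
\begin{bmatrix}1&\frac{z-\zeta}{\mu-z}v^H\\0&I\end{bmatrix}.
\]
For a trailing entry $\ol\mu$, with off-diagonal column $b$, put $v=(T'-\zeta)^{-1}b$. Again $\|v\|_2\le w$, and
\[
\begin{bmatrix}T'-z&b\\0&\ol\mu-z\end{bmatrix}
=\begin{bmatrix}I&\frac{z-\zeta}{\ol\mu-z}v\\0&1\end{bmatrix}
\begin{bmatrix}T'-z&0\\0&\ol\mu-z\end{bmatrix}
\begin{bmatrix}I&v\\0&1\end{bmatrix}.
\]
The inverse of each outer factor has at most one singular value greater than $1$. In each factorization, that singular value is at most $1+w$ for one outer factor and at most $g$ for the other.

After $2\kappa$ steps, $(\what T-z)^{-1}$ is a product of $4\kappa$ such inverses, bordered by identity matrices, and one normal matrix of norm $1/\dist(z)$. Both $\sigma_1$ and $\sigma_1\sigma_2$ are submultiplicative. This proves the two bounds for $(\what T-z)^{-1}$, and hence for its direct summand $(T-z)^{-1}$.\qed

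\end{document}
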